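# A Short Proof That the Feasible Output Regions of a Current-Limited Inverter Are Convex

Claude

*Autonomous unpublished manuscript*

**Abstract.** A grid-interfacing inverter must keep its current within a fixed limit, which restricts the setpoints it can follow. Streitmatter, Joswig-Jones and Zhang considered a balanced inverter in steady state, connected to an infinite bus through a series impedance. They showed that any two of active power, reactive power and squared voltage magnitude range over a convex region when the current magnitude is bounded.

In this paper, we give a simpler proof of their theorem. The currents whose outputs lie on a given line form a circle or an affine set, and either one meets the disk of safe currents in a connected set. Convexity follows at once, by an argument that goes back to Hausdorff. The proof is the same for all three pairs of outputs and for all values of the impedance and the grid voltage.

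## I. Introduction

A growing share of generation and storage reaches the grid through power electronic inverters. These devices tolerate very little overcurrent, and much work has gone into limiting their currents (see the surveys [1], [2]). To choose a setpoint that an inverter can hold, one needs to know which outputs are compatible with its limit.

For a balanced inverter connected to an infinite bus through an $RL$ branch, Streitmatter, Joswig-Jones and Zhang [3] proved that the achievable steady-state values of any two of active power, reactive power and squared voltage magnitude form a convex set. Their proof checks that the linear parts of the outputs are pairwise independent and inverts a matrix to reach a normal form. It then constructs a current for each convex combination of outputs by comparing the roots of two auxiliary quadratics. The same authors later treated general equivalent impedances [4], reusing the key lemma of [3]. We know of no other published proof.

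Convexity of quadratic images has also been studied in optimization. Beck [5] considers quadratics with a common Hessian, and Nguyen, Chu and Sheu [6] characterize convexity of the joint range of two quadratics through their level sets. These range results concern the image of the whole space, whereas the current here is confined to a disk.

In this paper, we derive the theorem of [3] from the fact that a circle meets a disk in a connected set. The strategy of pulling back a line and showing that its preimage is connected is Hausdorff's, from his proof that the numerical range is convex [7]. Kyle [8] used such a connectedness argument in the presence of an additional quadratic inequality. The algebraic form of the outputs was already observed in [3], [4]. Our contribution is to notice that, for outputs of this form, the connectedness step requires only plane geometry. None of the cited results is used in the proof.

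## II. Model and Problem Formulation

### A. Inverter Model

We use the balanced three-phase model of [3]. In the $\mathrm{dq}$ frame, the inverter voltage $\mathbf V_{\mathrm{dq}}\in\mathbb R^2$ drives a current $\mathbf I_{\mathrm{dq}}\in\mathbb R^2$ through a resistance $R$ and an inductance $L$ into a bus with constant voltage $\mathbf E_{\mathrm{dq}}$ and frequency $\omega$:

$$
L\dot{\mathbf I}_{\mathrm{dq}}=-\mathbf Z\,\mathbf I_{\mathrm{dq}}+\mathbf V_{\mathrm{dq}}-\mathbf E_{\mathrm{dq}},
\qquad
\mathbf Z=\begin{bmatrix}R&-X\\X&R\end{bmatrix},
$$

where $X=\omega L$. Write $\mathbf x=(I_{\mathrm d},I_{\mathrm q})$ for the equilibrium current. The equilibrium voltage is

$$
\overline{\mathbf V}_{\mathrm{dq}}=\mathbf E_{\mathrm{dq}}+\mathbf Z\mathbf x. \tag{1}
$$

Only (1) is needed below, so $R$ and $X$ may be any real numbers. This includes the equivalent impedances of [4]. The safe currents form the disk

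$$
\mathcal I=\{\mathbf x\in\mathbb R^2 : \|\mathbf x\|\le I_{\max}\},
$$

where $\|\cdot\|$ is the Euclidean norm.

### B. Inverter Output

At equilibrium, the active power, reactive power and squared voltage magnitude are

$$
\overline P=\tfrac32\,\mathbf x^T\overline{\mathbf V}_{\mathrm{dq}},\qquad
\overline Q=\tfrac32\,\mathbf x^T\mathbf J\,\overline{\mathbf V}_{\mathrm{dq}},\qquad
\overline V_{\mathrm{dq}}^2=\|\overline{\mathbf V}_{\mathrm{dq}}\|^2, \tag{2}
$$

with $\mathbf J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$.

### C. Feasible Operating Regions

Let $S_1,S_2$ be two of the quantities in (2), viewed as functions of $\mathbf x$. Their feasible region is

$$
\mathcal S=\{(S_1(\mathbf x),S_2(\mathbf x)) : \mathbf x\in\mathcal I\}.
$$

Selecting a setpoint amounts to minimizing a cost over $\mathcal S$. For a convex cost, this is a convex problem whenever $\mathcal S$ is convex.

## III. Geometry of the Feasible Region

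The following is the main result of [3], stated for all parameter values.

**Theorem 1.** *Let $R,X\in\mathbb R$, $\mathbf E_{\mathrm{dq}}\in\mathbb R^2$ and $I_{\max}\ge0$. In the steady-state model (1)–(2), the feasible region $\mathcal S$ of any two of $\overline P,\overline Q,\overline V_{\mathrm{dq}}^2$ is convex.*

### A. Proof of Theorem 1

We begin by substituting (1) into (2). Since $\mathbf Z\mathbf x=R\mathbf x-X\mathbf J\mathbf x$, where $\mathbf J\mathbf x$ is $\mathbf x$ turned through a right angle, we obtain

$$
\begin{aligned}
\overline P&=\tfrac32R\,\|\mathbf x\|^2+\tfrac32\,\mathbf E_{\mathrm{dq}}^T\mathbf x,\\
\overline Q&=\tfrac32X\,\|\mathbf x\|^2+\tfrac32\,(\mathbf J\mathbf E_{\mathrm{dq}})^T\mathbf x,\\
\overline V_{\mathrm{dq}}^2&=(R^2+X^2)\,\|\mathbf x\|^2+2\,\mathbf E_{\mathrm{dq}}^T\mathbf Z\mathbf x+\|\mathbf E_{\mathrm{dq}}\|^2 .
\end{aligned} \tag{3}
$$

Each output therefore has the form

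$$
\alpha\|\mathbf x\|^2+\mathbf a^T\mathbf x+c,\qquad \alpha,c\in\mathbb R,\quad \mathbf a\in\mathbb R^2. \tag{4}
$$

Theorem 1 is the case $F=(S_1,S_2)$ of the next lemma.

**Lemma 1.** *If both components of $F:\mathbb R^2\to\mathbb R^2$ have the form (4), then $F(\mathcal I)$ is convex.*

*Proof.* Take distinct points $\mathbf s,\mathbf s'\in F(\mathcal I)$, and let $\ell=\{\mathbf y:\mathbf u^T\mathbf y=w\}$ be the line through them. The preimage $\Gamma=F^{-1}(\ell)$ contains at least two points. It is the zero set of $\mathbf u^TF(\mathbf x)-w$, which again has the form (4). So $\Gamma$ is a circle if the coefficient of $\|\mathbf x\|^2$ is nonzero, and otherwise it is a line or the whole plane.

In each case, its intersection with the disk $\mathcal I$ is connected, being an arc, a full circle or a convex set. By continuity, $F(\Gamma\cap\mathcal I)$ is a connected subset of the line $\ell$. It contains $\mathbf s$ and $\mathbf s'$, so it contains the segment between them. $\blacksquare$

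For completeness, we check the familiar fact about arcs. On a circle with center $\mathbf m$ and radius $\rho$, measure the angle $\varphi\in[-\pi,\pi]$ at $\mathbf m$ from the direction of $-\mathbf m$ (any direction if $\mathbf m=\mathbf 0$). Then

$$
\|\mathbf x\|^2=\|\mathbf m\|^2+\rho^2-2\rho\|\mathbf m\|\cos\varphi .
$$

This is nondecreasing in $|\varphi|$, so the condition $\|\mathbf x\|\le I_{\max}$ selects an interval of angles.

Lemma 1 contains Lemma 1 of [3], which also assumes that the two linear parts are independent. That assumption fails when $\mathbf E_{\mathrm{dq}}=\mathbf 0$, for the pair $(\overline Q,\overline V_{\mathrm{dq}}^2)$ when $R=0$, and for the pair $(\overline P,\overline V_{\mathrm{dq}}^2)$ when $X=0$. The proof above needs no separate treatment of these cases.

## IV. Case Study

We illustrate the proof with an example that can be checked by hand. Take $\mathbf E_{\mathrm{dq}}=(1,0)$, $R=X=\tfrac12$ and $I_{\max}=1$, so that

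$$
\overline P=\tfrac34\|\mathbf x\|^2+\tfrac32I_{\mathrm d},\qquad
\overline Q=\tfrac34\|\mathbf x\|^2-\tfrac32I_{\mathrm q}.
$$

The safe currents $(0,1)$ and $(0,-1)$ produce the outputs $(\tfrac34,-\tfrac34)$ and $(\tfrac34,\tfrac94)$. Averaging the two currents gives the output $(0,0)$, which is not on the segment between these outputs.

The proof instead uses the line $\ell=\{\overline P=\tfrac34\}$, whose preimage is the circle $(I_{\mathrm d}+1)^2+I_{\mathrm q}^2=2$. The safe part of this circle is the arc

$$
I_{\mathrm d}=\sqrt{2-I_{\mathrm q}^2}-1,\qquad -1\le I_{\mathrm q}\le1 .
$$

Along the arc, $\overline P$ stays equal to $\tfrac34$ while $\overline Q$ takes every value from $-\tfrac34$ to $\tfrac94$. For instance, the midpoint $(\tfrac34,\tfrac34)$ is produced by $\mathbf x=\tfrac{\sqrt3-1}{2}(1,-1)$, which is safe because $\|\mathbf x\|^2=2-\sqrt3<1$.

## V. Conclusion

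In this paper, we gave a short proof that the two-output feasible regions of a current-limited inverter are convex in the steady-state infinite-bus model. The proof rests on the observation that a line through two feasible outputs pulls back to a circle, a line or the plane of currents, whose safe part is connected. The argument concerns equilibria only. Controllers that reach these operating points are studied in [3], [4].
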